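\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inoculation strategies within a sublogarithmic factor of optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the inoculation game of Aspnes, Chang and Yampolskiy, each node of an $n$-node graph either pays for protection or risks an infection that starts at a random node and spreads through the unprotected ones. A socially optimal strategy is NP-hard to find, and the best approximation ratio has been $O(\log n)$ since 2010. Our main result is a randomized polynomial-time algorithm with ratio $O(\log n/(\log\log n)^{1/3})$, for all graphs and all costs. For connected graphs with a constant ratio between the costs of protection and infection, it estimates the price of anarchy within the same factor. We also obtain a bicriteria algorithm for deleting few nodes so that all components have at most $k$ nodes: for fixed $\eps>0$, it leaves components of size at most $(1+\eps)k$ and has ratio $O(\log k/(\log\log k)^{1/3})$, improving on $O(\log k)$.
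\end{abstract}

\section{Introduction}

A planner who wants to contain an epidemic on a network has to decide which nodes to protect. The \emph{inoculation game}~\cite{ACY06} is a basic model of this decision. Inoculating a node costs $C>0$, and each infected node costs $L>0$. The infection starts at a uniformly random node and reaches everything connected to it by a path of unprotected nodes.

Much of the work on this game concerns the \emph{price of anarchy} (PoA), which compares the worst Nash equilibrium with the social optimum. DiCicco, Poskanzer and Reichman~\cite{DPR23} proved a tight bound of order $\sqrt{n\Delta}$ for graphs of maximum degree $\Delta$, and also gave bounds for trees, planar graphs and random graphs. Each of these bounds comes down to estimating the social optimum. As we will see, this is unavoidable: when $C$ and $L$ are constants, the optimum determines the PoA of every connected graph up to a constant factor.

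Computing the optimum of a given graph is a form of the \emph{sum-of-squares partition problem}. It was shown in~\cite{ACY06} to be NP-hard and to admit an $O(\log^{1.5}n)$-approximation. The ratio was reduced to $O(\log n)$ by Chen, David and Kempe~\cite{CDK10} and by Kumar, Rajaraman, Sun and Sundaram~\cite{KRSS10}. To our knowledge it has not been improved since.

Two obstacles stand at $\log n$. The natural linear relaxation has a logarithmic integrality gap (Remark~\ref{rem:lp}). Semidefinite programming does better for cutting a graph into a few pieces, but the ratio $O(\sqrt{\log n\log q})$ of~\cite{KNS09} for $q$ pieces is again logarithmic when $q$ is a power of $n$, as it is for the optimal inoculation of a cycle or a grid. Moreover, that ratio is for cutting edges. A single inoculated node can border $\Delta$ components, so counting edges can lose a factor $\Delta$.

We get past both obstacles, with the following consequences.

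\begin{itemize}
\item We compute an inoculation strategy within a factor $o(\log n)$ of optimal, with no assumption on the degrees or the costs.

\item For every $k$, we give a polynomial-time bicriteria algorithm with ratio $o(\log k)$ for confining all outbreaks to $k$ nodes.

\item For constant $C/L$, we estimate the PoA of any connected graph within a factor $o(\log n)$.
\end{itemize}

The saving is a power of $\log\log n$, and the constants are large. We were not able to decide whether a ratio $O(\log^{1-c}n)$ is possible on general graphs for some $c>0$.

\subsection{Preliminaries}

Throughout, $G=(V,E)$ is an undirected graph with $n\ge16$ nodes. For $k\ge16$ we write
\[
\Lambda(k)=\frac{\ln k}{(\ln\ln k)^{1/3}}.
\]
As is customary for semidefinite rounding, we treat solutions of semidefinite programs, spectral computations and samples of continuous distributions as exact. Running times of randomized algorithms are in expectation.

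\subsubsection{Inoculation game}

A pure strategy profile is identified with its set $I\subseteq V$ of inoculated nodes. By~\cite{ACY06}, its social cost is
\[
\cost(I)=C|I|+\frac Ln\sum_K|K|^2,
\]
where $K$ ranges over the connected components of the \emph{attack graph} $G\setminus I$. The cost of a mixed profile is an average of such costs, so the social optimum is $\opt=\min_I\cost(I)$.

\subsubsection{Nash equilibria and the price of anarchy}

A profile is a \emph{Nash equilibrium} if no node can lower its own expected cost by deviating alone. The price of anarchy $\poa(G)$ is the largest cost of an equilibrium divided by $\opt$. We use two facts from~\cite{ACY06}. First, every equilibrium costs at most $\min\{C,L\}n$. Second, $I$ is an equilibrium exactly when every component of $G\setminus I$ has at most $Cn/L$ nodes, and every $u\in I$ lies in a component of $G\setminus(I\setminus\{u\})$ with at least $Cn/L$ nodes.

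\subsubsection{Vector solutions}

Given lengths $x_u>0$ on the nodes, give each edge $uw$ the length $x_u+x_w$ and let $d$ be the shortest-path distance. The distance between different components, or to the empty set, is infinite.

\begin{definition}[Vector solution]
Let $16\le k\le n$. A \emph{vector solution of order $k$} assigns to every node a length $x_u>0$, a unit vector $v_u\in\mathbb R^n$ and a weight $s_u\ge1/k$, such that
\begin{align}
1-\ip{v_u}{v_w}&\le d(u,w) &&\text{for all } u,w\in V, \label{eq:close}\\
\sum_{u\in V}s_u\ip{v_u}{e}^2&\le1 &&\text{for every unit vector } e. \label{eq:spread}
\end{align}
The \emph{weight} of a set $A\subseteq V$ is $s(A)=\sum_{u\in A}s_u$.
\end{definition}

One should think of $x_u$ as the extent to which $u$ is inoculated, and of $v_u$ as the name of its component. Condition~\eqref{eq:spread} then says that components have weight at most $1$. In particular, it implies $s_u\le1$.

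\subsection{Summary of results}

We state the results here, each with the idea of its proof.

\subsubsection{Approximating the social optimum}

\begin{theorem}
\label{th:main}
There is a randomized polynomial-time algorithm that, given $G$ and $C,L>0$, returns a set $I$ with
\[
\E[\cost(I)]=O\!\left(\frac{\log n}{(\log\log n)^{1/3}}\right)\cdot\opt .
\]
\end{theorem}

A planner may instead want to cap the size of every possible outbreak. Call $I$ a \emph{$k$-separator} if all components of $G\setminus I$ have at most $k$ nodes.

\begin{theorem}
\label{th:separator}
Fix $\eps>0$. There is a randomized algorithm that, given $G$, positive node costs and $16\le k\le n$, returns a $(1+\eps)k$-separator whose expected cost is $O_\eps(\Lambda(k))$ times the least cost of a $k$-separator. Its running time is a polynomial in the input size that does not depend on $k$.
\end{theorem}

\begin{proof}[Proof Idea.]
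Both problems have semidefinite relaxations that produce vector solutions. For Theorem~\ref{th:separator} all weights are $1/k$. For Theorem~\ref{th:main} the weight of a node is the reciprocal of its fractional component size, which handles components of very different sizes at once. We then apply Theorem~\ref{th:rounding} below.
\end{proof}

\subsubsection{Estimating the price of anarchy}

It was asked in~\cite{DPR23} whether lowering $C$ by a constant factor can change the order of the PoA, and a negative answer was given for stars and vertex-transitive graphs. The first part of the next theorem gives the same answer for all connected graphs.

\begin{theorem}
\label{th:poa}
Let $G$ be connected, let $C\ge L/n$, and put $\gamma=\min\{1,C/L\}$. Then
\[
\frac{\gamma^2Ln}{4\,\opt}\le\poa(G)\le\frac{\gamma Ln}{\opt}.
\]
Consequently, a randomized polynomial-time algorithm estimates $\poa(G)$ within a factor $O(\Lambda(n)/\gamma)$ with high probability.
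\end{theorem}

\begin{proof}[Proof Idea.]
Any connected set of $\lfloor\gamma n\rfloor$ nodes is left unprotected by some equilibrium.
\end{proof}

\subsubsection{Rounding vector solutions}

Most of the paper is devoted to the following statement.

\begin{theorem}
\label{th:rounding}
Fix $\eps>0$. Given a vector solution of order $k$, one can sample in polynomial time a set $I$ such that every component of $G\setminus I$ has weight at most $1+\eps$, and
\[
\Pr(u\in I)=O_\eps(\Lambda(k))\cdot x_u\qquad\text{for every }u\in V.
\]
\end{theorem}

\begin{proof}[Proof Idea.]
The proof has three steps and a parameter $m$.
\begin{enumerate}
\item We replace each vector $v_u$ by a probability distribution $\mu_u$ on a set of labels. Nearby nodes get similar distributions, and a label is shared by nodes of total weight about $k^{O(1/m)}$. This loses a factor $O(m)$ in the distances.

\item We assign a node to a label $z$ if $t$ independent samples from its distribution \emph{predict} $z$. This rule is insensitive to moving the node by a distance of order $1/(mt)$, even in the worst direction. If the logarithmic loss of the prediction is $h_t$, we can separate the resulting sets with ratio about $m\,t\,h_t$. The losses of Bayesian prediction satisfy $\sum_th_t=O(\log k)$. Since the harmonic series diverges, a suitably random $t$ has $t\,h_t=O(\log k/\log\log k)$.

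\item The components now have weight $k^{O(1/m)}$. Gaussian rounding reduces this to $1+\eps$ with ratio $O(\log k/\sqrt m)$.
\end{enumerate}
The ratios $m\log k/\log\log k$ and $\log k/\sqrt m$ agree when $m=(\log\log k)^{2/3}$.
\end{proof}

\subsection{Related work}

The closest results to Theorem~\ref{th:main} are the $O(\log n)$-approximations of~\cite{CDK10,KRSS10}. The closest result to Theorem~\ref{th:separator} is due to Lee~\cite{Lee19}, who obtained ratio $O(\log k)$ with the same violation of the size bound. Lee also showed that a polynomial-time polylogarithmic approximation with no violation would give one for Densest $k$-Subgraph. The problem is also studied under the name of network dismantling~\cite{BDSZ16}.

For edge deletions, Even, Naor, Rao and Schieber~\cite{ENRS99} gave a bicriteria $O(\log n)$-approximation. Semidefinite programming gives $O(\sqrt{\log n})$ for two balanced parts~\cite{ARV09} and $O(\sqrt{\log n\log q})$ for $q$ parts~\cite{KNS09,BFK14}. Feige, Hajiaghayi and Lee~\cite{FHL08} obtained the two-part bound for node deletions. On the hardness side, recent manuscripts rule out constant factors for uniform sparsest cut~\cite{OAI26} and for treewidth and minimum bisection~\cite{Bon26}, unless $\mathrm P=\mathrm{NP}$. We do not use these hardness results.

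Several of our tools adapt known ones. Lemma~\ref{lem:carve} carves balls of exponentially distributed radius, following Bartal~\cite{Bar96}; Conroy and Filtser~\cite{CF25} give a related passage from covers of small overlap to padded partitions. Lemma~\ref{lem:heat} is a version, with two different measures, of the trace argument of Arora, Barak and Steurer~\cite{ABS15} in the continuous-time form of O'Donnell and Witmer~\cite{OW12}. Lemma~\ref{lem:labels} uses Young's potential for mixed packing and covering~\cite{You01}. Lemma~\ref{lem:gauss} combines the Gaussian thresholds of~\cite{CMM06,KNS09} with Lipschitz envelopes of Gaussian projections, as in Mendel's proof~\cite{Men18} of the Johnson--Lindenstrauss extension theorem.

The saving over $\log k$ comes from the prediction step, Lemma~\ref{lem:predict}. The bound on the total loss of a Bayesian predictor is classical (see~\cite{YB99}), and a similar chain rule underlies correlation rounding~\cite{BRS11,RT12}. Choosing a random scale to save a factor $\log\log k$ is reminiscent of the $0$-extension algorithm of~\cite{FHRT03}.

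\section{The social optimum and the PoA}

In this section we deduce Theorems~\ref{th:main}, \ref{th:separator} and~\ref{th:poa} from Theorem~\ref{th:rounding}. Consider the following constraints on $x\in\mathbb R^V$ and a symmetric matrix $X\in\mathbb R^{V\times V}$:
\begin{equation}
\label{eq:sdp}
\begin{gathered}
X\succeq0,\qquad X_{uu}=1,\qquad X_{uw}\ge0,\qquad x_u\ge0\qquad(u,w\in V),\\
|X_{uw}-X_{uw'}|\le x_w+x_{w'}\qquad(u\in V,\ ww'\in E).
\end{gathered}
\end{equation}
Every set $I$ gives a feasible point. Let $x$ be its indicator, and let $X_{uw}$ be $1$ if $u=w$ or if $u,w$ share a component of $G\setminus I$, and $0$ otherwise.

Conversely, take a feasible point with all $x_u>0$. Write $X_{uw}=\ip{v_u}{v_w}$ and $k_u=\sum_wX_{uw}\in[1,n]$. Summing the last constraint along a shortest path gives~\eqref{eq:close}. The matrix $\mathrm{diag}(k_u)-X$ is a weighted Laplacian, so it is positive semidefinite. Hence the Gram matrix of the vectors $v_u/\sqrt{k_u}$ has norm at most $1$, and~\eqref{eq:spread} holds whenever $s_u\le1/k_u$ for all $u$.

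\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
An unprotected node contributes at least $L/n$ to the cost. So if $C<L/n$, it is optimal to inoculate everyone. Assume $C\ge L/n$, in which case $\opt\ge L$. Minimize
\begin{equation}
\label{eq:objective}
C\sum_ux_u+\frac Ln\sum_uk_u
\end{equation}
subject to~\eqref{eq:sdp}. A set $I$ has value $\cost(I)+L|I|/n\le2\,\cost(I)$. After adding $L/(Cn)$ to every $x_u$, we have a feasible point with positive lengths and value at most $3\,\opt$.

The weights $s_u=1/k_u$ make this point a vector solution of order $n$. Apply Theorem~\ref{th:rounding} with $\eps=1$. By Cauchy--Schwarz, every component $K$ of $G\setminus I$ satisfies
\[
|K|^2\le\Big(\sum_{u\in K}\frac1{k_u}\Big)\Big(\sum_{u\in K}k_u\Big)\le2\sum_{u\in K}k_u .
\]
Therefore $\E[\cost(I)]\le O(\Lambda(n))\,C\sum_ux_u+\frac{2L}n\sum_uk_u=O(\Lambda(n))\,\opt$.
\end{proof}

\begin{remark}
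\label{rem:lp}
The constraint $X\succeq0$ is essential. Let $G$ be a $3$-regular expander and let $C=L\log_2n/\sqrt n$. The point $x_u=1/\log_2n$, $X_{uw}=\max\{0,1-d(u,w)\}$ satisfies all other constraints and has $k_u\le3\sqrt n$, so~\eqref{eq:objective} is $O(L\sqrt n)$. However, every strategy inoculates $\Omega(n)$ nodes or leaves a component of size $\Omega(n)$ \cite[Appendix~A.3]{DPR23}. Thus $\opt=\Omega(L\sqrt n\log n)$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{th:separator}}]
Let $c_u$ be the node costs. If the empty set is a $k$-separator, return it. Otherwise, minimize $\sum_uc_ux_u$ subject to~\eqref{eq:sdp} and $k_u\le k$ for all $u$. This is a relaxation of the problem. Adding $\min_wc_w/\sum_wc_w$ to every $x_u$ increases the value by at most the optimal cost. Now apply Theorem~\ref{th:rounding} with $s_u=1/k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:poa}}]
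The upper bound holds because every equilibrium costs at most $\gamma Ln$. For the lower bound, take a connected set of $\lfloor\gamma n\rfloor\ge\gamma n/2$ nodes. Extend it to an inclusion-maximal set $U$ such that all components of $G[U]$ have at most $Cn/L$ nodes. By maximality, a node added to $U$ would lie in a component larger than $Cn/L$. So $V\setminus U$ is an equilibrium, and it costs at least $(L/n)(\gamma n/2)^2$.

For the estimate, run the algorithm of Theorem~\ref{th:main} $n$ times and output $\gamma Ln/\cost(I)$ for the cheapest set $I$ found. By Markov's inequality, $\cost(I)=O(\Lambda(n))\,\opt$ with probability at least $1-2^{-n}$.
\end{proof}

\section{From random sets to inoculations}

For the rest of the paper, fix a vector solution of order $k$, and put
\[
\ell=\ln k,\qquad m=(\ln\ell)^{2/3}.
\]
Since $k\ge16$, we have $1\le m\le\ln\ell$. In this section we reduce rounding to the construction of random sets whose neighborhoods are light and do not overlap too much. When working inside $W\subseteq V$, we keep the distance $d$ of the whole graph and write $N_r(A)=\{w\in W:d(w,A)\le r\}$.

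\begin{definition}[Sampler]
\label{def:sampler}
A \emph{$(\lambda,\beta)$-sampler on $W$ of density $\alpha>0$} is a random pair $(A,r)$, with $A\subseteq W$ and $r\ge2/\lambda$, such that for every $u\in W$:
\begin{enumerate}
\item[(a)] $s(N_r(A))\le\beta$ always;
\item[(b)] $\Pr(u\in A)\ge\alpha$;
\item[(c)] $\E\big[e^{-\lambda r/2}\,\one\{u\in N_r(A)\}\big]\le\alpha$.
\end{enumerate}
It is \emph{efficient} if $1/\alpha$ and the time to draw $(A,r)$ are polynomial in $n$.
\end{definition}

\begin{lemma}
\label{lem:carve}
Given an efficient $(\lambda,\beta)$-sampler on $W$, one can sample in polynomial time a set $I\subseteq W$ such that all components of $G[W\setminus I]$ have weight at most $\beta$, and $\Pr(u\in I)\le6\lambda x_u$ for all $u\in W$.
\end{lemma}

\begin{proof}
We use independent rounds. In each round, draw $(A,r)$ and an independent exponential variable $\rho$ of rate $\lambda$. A node $u\in W$ is \emph{reached} if $d(u,A)-x_u\le\rho\le r/2$. It is \emph{marked} if, in addition, $\rho\le d(u,A)+x_u$. We put $u$ in $I$ if it is marked in the first round in which it is reached.

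By (b), a round reaches $u$ with probability at least $(1-1/e)\alpha\ge\alpha/2$. So all nodes are reached after $O(\alpha^{-1}\log n)$ rounds in expectation.

Suppose that $u$ is reached but not marked. Then every neighbor $w\in W$ is reached as well, because $d(w,A)-x_w\le d(u,A)+x_u<\rho$. Hence adjacent nodes of $W\setminus I$ are first reached in the same round. Every component of $G[W\setminus I]$ therefore lies in the set $N_r(A)$ of a single round, and (a) bounds its weight.

To bound $\Pr(u\in I)$, we may assume $\lambda x_u\le1$, so that $x_u\le r/2$. Then $u$ can be marked only if $u\in N_r(A)$. For every real $a$, conditioned on $(A,r)$,
\[
\Pr(a\le\rho\le a+2x_u)\le2\lambda x_u\Pr(\rho\ge a)\le2\lambda x_u\big(\Pr(a\le\rho\le r/2)+e^{-\lambda r/2}\big).
\]
Take $a=d(u,A)-x_u$ and average over the pairs $(A,r)$ with $u\in N_r(A)$. By (c),
\[
\Pr(u\text{ is marked})\le2\lambda x_u\big(\Pr(u\text{ is reached})+\alpha\big)\le6\lambda x_u\Pr(u\text{ is reached}).
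\]
Finally, $\Pr(u\in I)=\Pr(u\text{ is marked}\mid u\text{ is reached})$.
\end{proof}

\section{Replacing vectors by distributions}

In this section we carry out the first step of the rounding.

\begin{lemma}
\label{lem:labels}
One can compute in polynomial time a set $\Z$ of labels and a probability distribution $\mu_u$ on $\Z$ for each node $u$, such that, with $M(z)=\sum_ws_w\mu_w(z)$,
\begin{align}
1-\sum_{z}\sqrt{\mu_u(z)\mu_w(z)}&\le600m\,d(u,w)&&\text{for all }u,w\in V,\label{eq:hellinger}\\
\sum_{z:\,\mu_u(z)>0}M(z)&\le B_1&&\text{for all }u\in V,\label{eq:light}
\end{align}
where $B_1\ge1$ and $\ln B_1=O(\ell/m)$.
\end{lemma}

Each label will come from a nonnegative function on $V$ that varies slowly and is concentrated on a set of small weight. For positive weights $y$ on $V$, write $\ip fg_y=\sum_uy_uf(u)g(u)$ and $\|f\|_y^2=\ip ff_y$. Put
\[
T=\ell/m,\qquad B_0=448\,\ell\,e^{6T},\qquad B=36mB_0,
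\]
and note that $B_0\le448\,\ell\,k^6<k^{10}$. Define
\[
Q_u(f)=f(u)^2\cdot\one\{f(u)^2\ge\|f\|_s^2/B\}.
\]
We first find a single function.

\begin{lemma}
\label{lem:heat}
Let $y$ be a probability vector on $V$ with positive entries. Let
\[
\En(f)=\sum_{\{u,w\}}a_{uw}(f(u)-f(w))^2+\sum_ub_uf(u)^2,
\]
where $a_{uw},b_u\ge0$ and $\sum_{\{u,w\}}a_{uw}\|v_u-v_w\|^2+\sum_ub_u\le1$. One can find in polynomial time a nonzero $f:V\to[0,\infty)$ with $\En(f)\le18m\sum_uy_uQ_u(f)$.
\end{lemma}

\begin{proof}
\emph{Functions of low energy.} Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\sum_uy_uv_uv_u^{\mathsf T}$, with eigenvalues $\eta_i$, and let $g_i(u)=\ip{v_u}{e_i}$. The functions $g_i$ are orthogonal for $\ip\cdot\cdot_y$, and
\[
\|g_i\|_y^2=\eta_i,\qquad\sum_i\eta_i=1,\qquad\sum_i\En(g_i)\le1,\qquad\|g_i\|_s^2\le1,
\]
the last by~\eqref{eq:spread}. Call $i$ \emph{good} if $\eta_i>0$ and $\En(g_i)\le2\eta_i$. The eigenvalues with good indices sum to at least $1/2$.

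\medskip
\emph{Choosing a scale.} For each integer power of two $\eta$, let $q(\eta)$ be the number of good $i$ with $\eta\le\eta_i<2\eta$. Then $\sum_\eta\eta\,q(\eta)\ge1/4$. Define also
\[
U(\eta)=\{u:y_u\ge\eta k^{-8}\},\qquad Y(\eta)=\sum_{u\in U(\eta)}\min\{y_u,\eta k^{10}\}.
\]
Consider the contribution of a node $u$ to $\sum_\eta Y(\eta)$. The scales $\eta\le y_uk^{-10}$ contribute at most $2y_u$ in total. At most $18\log_2k+1$ other scales contribute, each by $y_u$. So $\sum_\eta Y(\eta)\le18\log_2k+3\le28\ell$. We can therefore fix $\eta$ such that $q=q(\eta)$, $U=U(\eta)$ and $Y=Y(\eta)$ satisfy
\begin{equation}
\label{eq:scale}
q\ge1\qquad\text{and}\qquad\eta q\ge\frac{Y}{112\,\ell}.
\end{equation}

\medskip
\emph{The heat kernel.} Let $\En'(f)=\En(f)+\eta\|f\|_s^2$. Let $\mathcal L$ be the operator, self-adjoint for $\ip\cdot\cdot_y$, with $\ip f{\mathcal Lf}_y=\En'(f)$. Its matrix has nonpositive off-diagonal entries and nonnegative row sums. Thus for $\tau\ge0$ the matrix $P_\tau=e^{-\tau\mathcal L}$ has nonnegative entries and row sums at most $1$. It is a contraction for $\|\cdot\|_y$, and $y_uP_\tau(u,w)=y_wP_\tau(w,u)$.

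Let $g=g_i/\sqrt{\eta_i}$ for one of the $q$ indices at the chosen scale. Then $\|g\|_y=1$, $\|g\|_s^2\le1/\eta$ and $\En'(g)\le3$. By Jensen's inequality in an eigenbasis of $\mathcal L$,
\[
\|P_Tg\|_y\ge\ip g{P_Tg}_y\ge e^{-3T}.
\]
For $u\notin U$ we have $y_u\le\eta k^{-7}s_u$, so $\|\one_{V\setminus U}\,g\|_y^2\le k^{-7}\le e^{-6T}/4$. It follows that $\|P_T(\one_Ug)\|_y\ge e^{-3T}/2$. This holds for $q$ orthonormal functions $g$. Computing the squared Hilbert--Schmidt norm of $g\mapsto P_T(\one_Ug)$ in the basis $\one_u/\sqrt{y_u}$ gives
\[
\sum_{u\in U}P_{2T}(u,u)\ge q\,e^{-6T}/4 .
\]
In particular, $U$ is nonempty. By~\eqref{eq:scale}, some $u\in U$ satisfies
\[
P_{2T}(u,u)\ge\frac{q\,e^{-6T}}4\cdot\frac{\min\{y_u,\eta k^{10}\}}{Y}\ge\frac{\min\{y_u/\eta,\,k^{10}\}}{B_0}.
\]
The left side is at most $1$ and $B_0<k^{10}$, so the minimum is $y_u/\eta$. Hence
\begin{equation}
\label{eq:return}
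P_{2T}(u,u)\ge\frac{y_u}{\eta B_0}\ge k^{-18}.
\end{equation}

\medskip
\emph{The function.} Take $f=P_T\one_u/y_u\ge0$ and $\sigma=\|f\|_y^2$. Then
\[
\sum_wy_wf(w)=\sum_wP_T(u,w)\le1,\qquad\sigma=\frac{P_{2T}(u,u)}{y_u}\ge\frac1{\eta B_0}.
\]
The function $\phi(\tau)=\ln P_{2\tau}(u,u)$ is convex, being the logarithm of a nonnegative combination of exponentials, and $\phi(0)=0$. So by~\eqref{eq:return},
\[
\frac{2\En'(f)}{\sigma}=-\phi'(T)\le-\frac{\phi(T)}T\le18m .
\]
This gives both $\En(f)\le9m\sigma$ and $\|f\|_s^2\le9m\sigma/\eta\le9mB_0\sigma^2=B\sigma^2/4$. By the latter, $Q_w(f)=f(w)^2$ whenever $f(w)\ge\sigma/2$. The other nodes contribute at most $\frac\sigma2\sum_wy_wf(w)\le\sigma/2$ to $\|f\|_y^2$. Therefore $\sum_wy_wQ_w(f)\ge\sigma/2\ge\En(f)/(18m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:labels}}]
Consider the at most $n^2$ quadratic forms
\[
R_u(f)=f(u)^2,\qquad R_{\{u,w\}}(f)=\frac{(f(u)-f(w))^2}{2d(u,w)}\quad(u\ne w),
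\]
which we index by $i$. By~\eqref{eq:close}, every convex combination of them is an admissible form $\En$ for Lemma~\ref{lem:heat}.

We build a list of functions, starting from the empty list. Let $\bar R_i$ and $\bar Q_u$ be the sums of $R_i$ and $Q_u$ over the list, and put
\[
\Phi=\ln\sum_ie^{\bar R_i},\qquad\Psi=-\ln\sum_ue^{-\bar Q_u}.
\]
While $\Psi<\ln n$, take the probability vectors $p_i\propto e^{\bar R_i}$ and $y_u\propto e^{-\bar Q_u}$, and apply Lemma~\ref{lem:heat} to $\En=\sum_ip_iR_i$. Scale the resulting $f$ so that $\max_iR_i(f)=1$, and append it to the list. Scaling preserves the conclusion of the lemma, since both sides are homogeneous of degree two.

All values $R_i(f)$ and $Q_u(f)\le R_u(f)$ lie in $[0,1]$. By convexity of the exponential, a step increases $\Phi$ by at most $(e-1)\En(f)$. It increases $\Psi$ by at least $(1-1/e)\sum_uy_uQ_u(f)$ and by at most $1$. So the increase in $\Phi$ is at most $18em$ times the increase in $\Psi$. Initially $\Phi\le2\ln n$ and $\Psi=-\ln n$. Hence at all times
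\[
\max_i\bar R_i\le\Phi\le2\ln n+18em(2\ln n+1)\le150m\ln n .
\]
Each step adds at least $1$ to $\sum_i\bar R_i$, so the process stops within $150mn^2\ln n$ steps. At that point $\min_u\bar Q_u\ge\Psi\ge\ln n$. Dividing all functions by $\sqrt{\ln n}$, we obtain a family $(f_z)_{z\in\Z}$ such that, for all $u$ and $w$,
\[
\sum_z(f_z(u)-f_z(w))^2\le300m\,d(u,w),\qquad\sum_zf_z(u)^2\le150m,\qquad\sum_zQ_u(f_z)\ge1 .
\]

Now truncate and normalize. Let $\theta_z=\|f_z\|_s/(2\sqrt B)$, define $F_u\in\mathbb R^{\Z}$ by $F_u(z)=\max\{f_z(u)-\theta_z,0\}$, and set
\[
\mu_u(z)=F_u(z)^2/\|F_u\|^2 .
\]
If $Q_u(f_z)>0$, then $F_u(z)\ge f_z(u)/2$. Thus $\|F_u\|\ge1/2$. Truncation is $1$-Lipschitz, and $F\mapsto F/\|F\|$ is $2$-Lipschitz on vectors of norm at least $1/2$. So $\|\sqrt{\mu_u}-\sqrt{\mu_w}\|^2\le1200m\,d(u,w)$, which is~\eqref{eq:hellinger}.

Finally, $\mu_w(z)\le4f_z(w)^2$ gives $M(z)\le4\|f_z\|_s^2=16B\theta_z^2$. If $\mu_u(z)>0$, then $\theta_z\le f_z(u)$. Summing over these $z$ proves~\eqref{eq:light} with $B_1=2400mB$, and $\ln B_1=6\ell/m+O(\ln\ell)=O(\ell/m)$.
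\end{proof}

\section{Separating by prediction}

In this section we construct the first sampler. The obvious choice is $A=\{u:\mu_u(z)\ge\theta\}$ for a random label $z$ and threshold $\theta$. It can fail condition (c) of Definition~\ref{def:sampler}: each of the many nodes near $w$ may use a few labels of its own, so that $w$ is close to far too many of the sets. We use instead the labels that can be predicted from a few samples.

\begin{lemma}
\label{lem:predict}
There is an efficient $(\lambda,\beta)$-sampler on $V$ with $\lambda=O(m\ell/\ln\ell)$, $\beta\ge3$ and $\ln\beta=O(\ell/m)$.
\end{lemma}

\begin{proof}
Take the distributions of Lemma~\ref{lem:labels}. For $\zz=(z_1,\dots,z_t)\in\Z^t$, define
\[
\mu_u^t(\zz)=\prod_{i=1}^t\mu_u(z_i),\qquad M(\zz)=\sum_ws_w\mu_w^t(\zz),\qquad p(z\mid\zz)=\frac{M(\zz,z)}{M(\zz)},
\]
the last whenever $M(\zz)>0$. Thus $p(\cdot\mid\zz)$ is the distribution of the next label, when the labels come from an unknown node drawn with probability proportional to its weight. It can be evaluated in polynomial time. Put
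\[
t_0=\lceil\sqrt\ell\,\rceil,\qquad H=\sum_{t=1}^{t_0}\frac1t\ge\frac{\ln\ell}2,\qquad\Gamma=\frac{\ln(kB_1)+t_0}{H}=O\Big(\frac{\ell}{\ln\ell}\Big),
\]
and
\[
\lambda=40000m(16\Gamma+6t_0),\qquad\beta=32B_1e^{16\Gamma},\qquad\alpha=\frac1{5|\Z|}.
\]
The parameters $\lambda$ and $\beta$ have the claimed orders, since $m\le\ln\ell$.

\medskip
\emph{The sampler.} Independently draw $t\in\{1,\dots,t_0\}$ with probability $1/(tH)$, a uniform label $z\in\Z$, and a uniform $\theta\in(0,1]$. Set
\[
h=\frac{16\Gamma}t,\qquad r=\frac1{20000\,mt},\qquad\psi_u(t,z,\theta)=\Pr_{\zz\sim\mu_u^t}\big(p(z\mid\zz)\ge e^{-h}\theta\big).
\]
Note that $\lambda r/2\ge h+6$. Estimate each $\psi_u$ from $O(\log(n|\Z|))$ samples, and let $A_0$ consist of the nodes whose estimate is at least $5/8$. By Hoeffding's inequality,
\begin{equation}
\label{eq:accurate}
\{u:\psi_u\ge3/4\}\subseteq A_0\subseteq\{u:\psi_u\ge1/2\}
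\end{equation}
except with probability at most $1/(20|\Z|)$. Output $(A,r)$, where $A=A_0$ if $s(N_r(A_0))\le\beta$, and $A=\emptyset$ otherwise. Condition (a) holds by construction.

\medskip
\emph{The neighborhood of $A_0$.} For distributions $\mu,\mu'$ with affinity $a=\sum_z\sqrt{\mu(z)\mu'(z)}$, Cauchy--Schwarz bounds the total variation distance by $\sqrt{1-a^2}$. The affinity of the $t$-fold products is $a^t$, and $1-a^{2t}\le2t(1-a)$. So by~\eqref{eq:hellinger}, if $d(u,w)\le r$, then
\[
|\psi_u-\psi_w|\le\sqrt{1200\,mtr}\le1/4 .
\]
Under~\eqref{eq:accurate}, every $w\in N_r(A_0)$ therefore has $\psi_w\ge1/4$. Define the probability distribution $\nu_w(z)=\E_{\zz\sim\mu_w^t}\,p(z\mid\zz)$ on $\Z$. Since $\nu_w(z)\ge e^{-h}\theta\,\psi_w$, we conclude that under~\eqref{eq:accurate},
\begin{equation}
\label{eq:neighborhood}
N_r(A_0)\subseteq\{w:\theta\le4e^h\nu_w(z)\}.
\end{equation}
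Given $t$, a fixed node belongs to the right side with probability at most $4e^h/|\Z|$. Thus the expectation in (c) is at most $4e^{-6}/|\Z|+1/(20|\Z|)\le\alpha$, as required.

We also have $\sum_ws_w\nu_w(z)=\sum_\zz M(\zz,z)=M(z)$. So under~\eqref{eq:accurate}, the inclusion~\eqref{eq:neighborhood} gives
\begin{equation}
\label{eq:weight}
s(N_r(A_0))\le4e^hM(z)/\theta .
\end{equation}

\medskip
\emph{Every node is predictable.} It remains to prove (b). Fix $u$, let $z_1,z_2,\dots$ be independent samples from $\mu_u$, and put
\[
\xi_t=\ln\frac{\mu_u(z_{t+1})}{p(z_{t+1}\mid z_1,\dots,z_t)} .
\]
The sum of these losses telescopes. Keeping only the term of $u$ in $M(z_1,\dots,z_{t_0+1})$, we get
\[
\sum_{t=1}^{t_0}\xi_t=\ln\frac{M(z_1)\prod_{i=2}^{t_0+1}\mu_u(z_i)}{M(z_1,\dots,z_{t_0+1})}\le\ln\frac{M(z_1)}{s_u\mu_u(z_1)} .
\]
By Jensen's inequality, \eqref{eq:light} and $s_u\ge1/k$, the right side has expectation at most $\ln(kB_1)$. Also $\E\,e^{-\xi_t}\le1$, so $\Pr(\xi_t\le-a)\le e^{-a}$ for $a\ge0$, and $\E\max\{\xi_t,0\}\le\E\,\xi_t+1$. Now let $t$ be random as in the sampler. Then
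\[
\E\big[t\max\{\xi_t,0\}\big]=\frac1H\sum_{t=1}^{t_0}\E\max\{\xi_t,0\}\le\Gamma,
\]
and Markov's inequality gives $\Pr(\xi_t>h)\le1/16$. In other words, for random $t$ and $z\sim\mu_u$, the expectation of $1-\psi_u(t,z,\mu_u(z))$ is at most $1/16$.

Call $(t,z)$ \emph{good} if
\[
\psi_u(t,z,\mu_u(z))\ge\frac34\qquad\text{and}\qquad\mu_u(z)\ge\frac{M(z)}{4B_1}.
\]
For random $t$ and $z\sim\mu_u$, the first condition fails with probability at most $1/4$, again by Markov's inequality. The second fails with probability at most $1/4$ by~\eqref{eq:light}. So $(t,z)$ is good with probability at least $1/2$.

Suppose that the sampler draws a good pair and $\theta\in[\mu_u(z)/2,\mu_u(z)]$, and that~\eqref{eq:accurate} holds. Then $u\in A_0$, because $\psi_u$ is nonincreasing in $\theta$. By~\eqref{eq:weight}, $s(N_r(A_0))\le32B_1e^h\le\beta$, so $A=A_0$. Consequently,
\[
\Pr(u\in A)\ge\E_t\sum_{z:\,(t,z)\text{ good}}\frac{\mu_u(z)}{2|\Z|}-\frac1{20|\Z|}\ge\frac1{4|\Z|}-\frac1{20|\Z|}=\alpha .\qedhere
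\]
\end{proof}

\section{Shrinking the components}

In this section we construct the second sampler and prove Theorem~\ref{th:rounding}. We use Gaussian concentration~\cite[Theorem~5.6]{BLM13}: if $g$ is a standard Gaussian vector and $\zeta$ is a $\kappa$-Lipschitz function with $\E\,\zeta(g)=0$, then $\Pr(|\zeta(g)|>a)\le2e^{-a^2/(2\kappa^2)}$ for all $a>0$.

\begin{lemma}
\label{lem:gauss}
Fix $0<\eps\le1/10$. Suppose that $W\subseteq V$ has $s(W)\le\beta$, where $3\le\beta\le n$. Then there is an efficient $(\lambda,1+4\eps)$-sampler on $W$ with $\lambda=O_\eps\big(\sqrt{\ln\beta\cdot\ln(k\beta)}\big)$.
\end{lemma}

\begin{proof}
Note that $|W|\le k\beta$. Let $c_\eps\ge4$ be a sufficiently large constant, and put
\[
\delta=\frac\eps{100},\qquad\tau=\sqrt{c_\eps\ln\beta},\qquad b=\sqrt{2\ln(k\beta)+2\tau^2},\qquad J=\frac{8b}{\delta^2},
\]
and
\[
r=\frac{\delta\tau}J,\qquad\lambda=\frac{2\tau^2}r,\qquad\alpha=e^{-\tau^2}=\beta^{-c_\eps}.
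\]
Then $\lambda$ has the claimed order, $1/\alpha$ is polynomial in $n$, and condition (c) is automatic.

For $u\in W$ and $g\in\mathbb R^n$, define
\[
F_u(g)=\max_{w\in W:\ d(u,w)\le\delta^2/4}\big(\ip g{v_w}-J\,d(u,w)\big),\qquad D_u(g)=\frac{F_u(g)-F_u(-g)}2 .
\]
Draw a standard Gaussian vector $g$ and let $A_0=\{u\in W:D_u(g)\ge(1-\delta)\tau\}$. Output $(A,r)$, where $A=A_0$ if $s(N_r(A_0))\le1+4\eps$, and $A=\emptyset$ otherwise. Only (b) needs proof. We make two observations.

First, $D_u(g)$ is close to $\ip g{v_u}$. By~\eqref{eq:close}, every $w$ in the maximum has $\|v_w-v_u\|^2\le\delta^2/2$. So $\zeta_u(g)=D_u(g)-\ip g{v_u}$ is a $(\delta/\sqrt2)$-Lipschitz function of $g$. It is odd, so it has mean zero, and
\begin{equation}
\label{eq:remainder}
\Pr(|\zeta_u(g)|>\delta\tau)\le2e^{-\tau^2}.
\end{equation}

Second, $D_u(g)$ varies slowly with $u$. Let $\mathcal G$ be the event that $|\ip g{v_w}|\le b$ for all $w\in W$. It fails with probability at most $2|W|e^{-b^2/2}\le2e^{-\tau^2}$. On $\mathcal G$, a node $w$ with $d(u,w)>\delta^2/4$ has $\ip{\pm g}{v_w}-J\,d(u,w)<-b\le\ip{\pm g}{v_u}$. So the maxima may be taken over all of $W$, and therefore $|D_u(g)-D_w(g)|\le J\,d(u,w)$ for all $u,w\in W$.

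Now fix $u\in W$. Call $w\in W$ \emph{far} if $\ip{v_u}{v_w}\le1-\eps$. By~\eqref{eq:spread}, the nodes that are not far have total weight at most $(1-\eps)^{-2}\le1+3\eps$. Call a far node $w$ \emph{bad} if
\[
|\zeta_w(g)|>\delta\tau\qquad\text{or}\qquad\ip g{v_u+v_w}\ge(2-3\delta)\tau .
\]
For far $w$ we have $\|v_u+v_w\|^2\le4-2\eps$, and
\[
\frac{(2-3\delta)^2}{2(4-2\eps)}\ge\frac12(1-3\delta)\Big(1+\frac\eps2\Big)\ge\frac12+\frac\eps5 .
\]
Together with~\eqref{eq:remainder}, this shows that $w$ is bad with probability at most $3e^{-(1/2+\eps/5)\tau^2}$. By Markov's inequality, the bad nodes have total weight more than $\eps$ with probability at most $(3\beta/\eps)e^{-(1/2+\eps/5)\tau^2}$.

Suppose that $\mathcal G$ holds, that $\ip g{v_u}\ge\tau$ and $|\zeta_u(g)|\le\delta\tau$, and that the bad nodes have weight at most $\eps$. Then $u\in A_0$. Every $w\in N_r(A_0)$ has $D_w(g)\ge(1-2\delta)\tau$, so it is bad if it is far. Hence $s(N_r(A_0))\le1+4\eps$, and $u\in A$. Since $\Pr(\ip g{v_u}\ge\tau)\ge e^{-\tau^2/2}/(4\tau)$ for $\tau\ge2$, we obtain
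\[
\Pr(u\in A)\ge\frac{e^{-\tau^2/2}}{4\tau}-4e^{-\tau^2}-\frac{3\beta}\eps\,e^{-(1/2+\eps/5)\tau^2}.
\]
As $\beta=e^{\tau^2/c_\eps}$ and $\tau^2\ge c_\eps$, this is at least $e^{-\tau^2}=\alpha$ when $c_\eps$ is large enough.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rounding}}]
Apply Lemma~\ref{lem:carve} to the sampler of Lemma~\ref{lem:predict}. This gives a set $I_1$ with
\[
\Pr(u\in I_1)=O(m\ell/\ln\ell)\cdot x_u,
\]
and every component of $G\setminus I_1$ has weight at most $\beta$, where $\ln\beta=O(\ell/m)$. Since $s(V)\le n$, we may replace $\beta$ by $\min\{\beta,n\}$.

On each component $W$ of $G\setminus I_1$, apply Lemma~\ref{lem:carve} to the sampler of Lemma~\ref{lem:gauss}, with $\min\{\eps/4,1/10\}$ in place of $\eps$. Let $I_2$ be the union of the resulting sets. Because $\ln(k\beta)=O(\ell)$,
\[
\Pr(u\in I_2\mid I_1)=O_\eps(\ell/\sqrt m)\cdot x_u .
\]
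Take $I=I_1\cup I_2$. Every component of $G\setminus I$ has weight at most $1+\eps$. Our choice of $m$ gives $m\ell/\ln\ell=\ell/\sqrt m=\Lambda(k)$, so $\Pr(u\in I)=O_\eps(\Lambda(k))\cdot x_u$.
\end{proof}

\end{document}
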